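# Universal estimation of regression risk measures: a converse to Stone's theorem, with applications to extremes

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the conditional densities of a response given a covariate belong to a Borel class, and consider a Borel functional on this class. We give a necessary and sufficient condition for the functional to have an estimator which is consistent without any regularity in the covariate. At every accuracy, the class must be a countable union of sets on which the functional is stable under mixing and small contaminations. For convex classes without integrability constraints, assuming $L^1$-continuity in the covariate does not change the answer.

It follows that neither the frontier nor the conditional extreme-value index $\gamma$ can be consistently estimated under such continuity and a pointwise extreme-value condition alone. If, in addition, that condition is uniform and $\gamma$ is continuous, the estimable functions of $\gamma$ are exactly the continuous functions of $\max(\gamma,0)$. Extreme tail moments of order $b$ with $b\gamma<1$ can then be estimated on the logarithmic scale, whereas the tail variance and skewness cannot.

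**Keywords:** Universal consistency, Conditional tail moment, Extreme-value index, Frontier estimation, Robustness.

**AMS subject classification:** 62G32, 62G08, 62G20, 62G35.

## 1 Introduction

The risk carried by a loss $Y$ given a covariate $X=x$ is described by functionals of the conditional distribution. Examples are the Regression Value at Risk (RVaR), the Regression Conditional Tail Moments (RCTM) of [8], the extreme-value index $\gamma(x)$ and the frontier $y^*(x)$. El Methni, Gardes and Girard [9] prove the asymptotic normality of kernel estimators of extreme RCTMs for every sign of $\gamma(x)$, and derive a frontier estimator. Like those of [3, 10, 19], their results link the bandwidth and the depth in the tail to the oscillation of the conditional distribution in $x$. This oscillation is unknown, and [9] selects the tuning parameters from the data. Without a covariate, consistency needs no comparable knowledge: the sample maximum always converges to the endpoint, and Pickands' estimator converges to $\gamma$ in every domain of attraction [12]. Can some estimator do the same in regression?

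For means and quantiles, Stone [18] showed that regularity in $x$ is unnecessary. His theorem extends to the whole conditional distribution, in total variation [11] and in Wasserstein distance [7], and hence to functionals which are continuous for these distances. The frontier and the extreme-value index are not continuous. This does not settle the question, since many discontinuous functionals are estimable from an ordinary sample [2, 4, 6]. The general criterion of Le Cam and Schwartz [16] involves all tests based on all sample sizes. To our knowledge, the functionals for which Stone's theorem holds have not been described explicitly.

This paper gives such a description when the conditional distributions have densities. The criterion is a countable form of robustness against Huber's gross errors [14]. Robustness is known as a desirable property of risk measures [1]. Here it turns out to be equivalent to the existence of a universally consistent regression estimator, although the data contain no outliers.

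We then show that the sign of $\gamma$ matters in regression. Under a uniform extreme-value condition with continuous parameters, $\gamma_+=\max(\gamma,0)$ can be estimated with no oscillation condition, and nothing else about $\gamma$ can.

Several devices in the proofs are classical. Selecting the first unrejected hypothesis in a list is the method of [2, 4]. Random labels on small cells, used along a sparse sequence of sample sizes, come from slow-rate constructions such as [5]. The removal of negligible open sets is standard in descriptive set theory, see [17].

Section 2 introduces the framework. Section 3 states the main results, which Section 4 applies to risk measures and frontiers. The proofs are in the Appendix.

## 2 Regression risk measures and universal consistency

Let $\lambda$ be a $\sigma$-finite Borel measure on a Euclidean space, and let $\mathcal D$ be the set of probability densities with respect to $\lambda$, with the $L^1$ norm $\|\cdot\|$. The covariate $X\in\mathbb R^p$ has law $\mu$, called the design. The conditional density of $Y$ is a Borel map $x\mapsto f_x\in\mathcal D$.

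For risk measures, $\lambda$ is Lebesgue measure on $(0,\infty)$. Writing $\bar F(\cdot|x)$ for the survival function of $f_x$, we set, as in [9],
$$\mathrm{RVaR}(\alpha|x)=\inf\{y:\bar F(y|x)\le\alpha\},\qquad y^*(x)=\mathrm{RVaR}(0|x),$$
$$\mathrm{RCTM}_b(\alpha|x)=\mathbb E(Y^b\,|\,Y>\mathrm{RVaR}(\alpha|x),X=x).$$
The tail variance is $\mathrm{RCTV}=\mathrm{RCTM}_2-\mathrm{RCTM}_1^2$ and the tail skewness is $\mathrm{RCTS}=\mathrm{RCTM}_3/\mathrm{RCTV}^{3/2}$.

In general, a *model* consists of a nonempty Borel set $\mathcal F\subset\mathcal D$ and a Borel function $V:\mathcal F\to[1,\infty)$. It contains all laws of $(X,Y)$ such that
$$f_x\in\mathcal F\ \text{ for all }x,\qquad \mathbb E\,V(f_X)<\infty .$$
The function $V$ accommodates moment conditions such as Stone's, and $V\equiv1$ imposes no constraint. The target is $x\mapsto T(f_x)$, where $T$ is a Borel map from $\mathcal F$ to a separable metric space $(\mathbb S,d)$. When $\mathbb S=[0,\infty]$ we use $d(s,t)=|\arctan s-\arctan t|$.

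An estimator $\hat T_n(x)$ is a Borel function of $x$ and of $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$. It is *consistent* if $d(\hat T_n(X),T(f_X))\to0$ in probability, where $X$ is independent of the sample. This is implied by consistency at almost every fixed $x$. We call $T$ *universally estimable* if one estimator is consistent under every law of the model.

For $C\subset\mathcal F$ and $\eta>0$, let $M(C,\eta)$ be the set of finite mixtures $\sum_iw_if_i$ of elements of $\mathcal F$ such that
$$\sum_{i:\,f_i\notin C}w_iV(f_i)\le\eta ,$$
and let $H(C,\eta)$ be its closure in $L^1$. For $V\equiv1$, these are the mixtures over $C$ with a proportion at most $\eta$ of gross errors drawn from $\mathcal F$.

**Definition.** A set $C\subset\mathcal F$ is *$\varepsilon$-robust* if $T(\mathcal F\cap H(C,\eta))$ has diameter at most $\varepsilon$ for some $\eta>0$. The functional $T$ is *countably robust* if, for every $\varepsilon>0$, $\mathcal F$ is a countable union of $\varepsilon$-robust sets.

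## 3 Main results

**Theorem 1.** *For every model $(\mathcal F,V)$ and Borel functional $T$, the following statements are equivalent.*

*(i) $T$ is countably robust.*

*(ii) There is an estimator such that, under every law of the model, $\hat T_n(x)\to T(f_x)$ almost surely for $\mu$-almost every $x$.*

*(iii) For some atomless design $\mu$, there is an estimator which is consistent under every law of the model with this design.*

*If they fail, there is $\varepsilon>0$ such that, for every atomless $\mu$ and every estimator,*
$$\sup\ \limsup_{n\to\infty}\mathbb P\big(d(\hat T_n(X),T(f_X))>\varepsilon\big)\ge\frac12,\tag{1}$$
*where the supremum is over the laws of the model with design $\mu$.*

In (1) the law does not depend on $n$, so the conclusion is stronger than a minimax lower bound. Two simple tests follow.

**Proposition 1.** *(i) If $T$ is continuous at $f$, then $f$ has an $\varepsilon$-robust neighbourhood in $\mathcal F$ for every $\varepsilon>0$. In particular, continuous functionals are universally estimable.*

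*(ii) If $T$ is universally estimable, then for each $f\in\mathcal F$ the diameter of $T(\mathcal F\cap H(\{f\},\eta))$ tends to $0$ with $\eta$.*

Neither test is a characterization. To see this, let $g_{\sigma,\gamma}$ be the generalized Pareto density, with survival function $(1+\gamma y/\sigma)_+^{-1/\gamma}$. Take $V\equiv1$ and $T(g_{\sigma,\gamma})=\mathbb I\{\gamma>0\}$, which indicates whether the tail is heavy.

**Example 1** (known scale). On $\mathcal F=\{g_{1,\gamma}:\gamma\ge0\}$, $T$ is discontinuous and universally estimable.

**Example 2** (unknown scale). On $\mathcal F=\{g_{\sigma,\gamma}:\sigma>0,\gamma\ge0\}$, $T$ satisfies the condition in Proposition 1(ii) and is not universally estimable.

One might attribute (1) to discontinuous dependence on $x$. For convex models, this is not the cause.

**Theorem 2.** *Suppose that $\mathcal F$ is convex, $V\equiv1$ and $X$ is uniform on $[0,1]^p$. If $T$ is not countably robust, then (1) still holds when the supremum is restricted to laws for which $x\mapsto f_x$ is continuous in $L^1$.*

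We now turn to extremes, with $Y>0$ and $X\in[0,1]^p$. Three assumptions are considered.

**(A.1)** For every $x$ there are $\gamma(x)\in\mathbb R$ and $a(\cdot|x)>0$ such that, for all $t>0$,
$$\lim_{\alpha\to0}\frac{\mathrm{RVaR}(t\alpha|x)-\mathrm{RVaR}(\alpha|x)}{a(\alpha|x)}=\int_t^1u^{-\gamma(x)-1}du .$$

**(A.2)** The map $x\mapsto f_x$ is continuous in $L^1$.

**(A.3)** The function $\gamma(\cdot)$ is continuous and, for each $t$, the convergence in (A.1) is uniform in $x$.

Assumption (A.1) is the usual domain of attraction condition [12, Theorem 1.1.6]. The first two assumptions allow no non-constant function of $\gamma(x)$ to be estimated.

**Corollary 1.** *Let $X$ be uniform and $\gamma_1<\gamma_2$. No estimator of $\gamma(\cdot)$ is consistent under all laws satisfying (A.1), (A.2) and $\gamma(x)\in\{\gamma_1,\gamma_2\}$ for all $x$.*

Adding (A.3) changes the answer. Let $\widehat{\mathrm{RVaR}}_n(\alpha|x)$ be the empirical upper $\alpha$-quantile of the $Y_i$ whose covariates lie in the ball $B(x,h_n)$, or $1$ if there are none. This is the estimator of [3, 9] with a uniform kernel. Put
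$$\hat\gamma_n(x)=\log_2\frac{\widehat{\mathrm{RVaR}}_n(\alpha_n/2|x)}{\widehat{\mathrm{RVaR}}_n(\alpha_n|x)} .$$

For the negative part, call a law *additive with index $\gamma<0$* if $X$ is uniform and
$$Y=y^*(X)-Z\in[1,3],$$
where $y^*$ is continuous and $Z\ge0$ is independent of $X$, with a density proportional to $z^{-1/\gamma-1}$ near $0$. These laws satisfy (A.1)–(A.3). Their tails are exactly generalized Pareto beyond a level which does not depend on $x$.

**Theorem 3.** *(i) Assume (A.1)–(A.3). If $h_n\to0$, $\alpha_n\to0$ and $n\alpha_n\mu(B(x,h_n))\to\infty$, then $\hat\gamma_n(x)\to\gamma_+(x)$ in probability.*

*(ii) Let $\gamma_1<\gamma_2<0$ and $t\in\mathbb R$. Suppose that $\hat T_n(X)\to t$ in probability under every additive law with index $\gamma_2$. Then, under some additive law with index $\gamma_1$, a subsequence of $\hat T_n(X)$ converges to $t$ in probability.*

*(iii) Let $X$ be uniform and let $\varphi:\mathbb R\to\mathbb R$ be Borel. Some estimator of $\varphi(\gamma(\cdot))$ is consistent under all laws satisfying (A.1)–(A.3) if and only if $\varphi$ is continuous on $\mathbb R$ and constant on $(-\infty,0]$.*

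Part (i) involves no modulus of continuity. By part (ii), no data-driven choice of bandwidth and level extends it to negative indices, and a second-order tail condition with unknown constants does not help. This is compatible with [3, 9, 19], where the tuning sequences are assumed to suit the oscillation in $x$.

## 4 Applications

### 4.1 Estimation of regression risk measures

At a fixed level, Theorem 1 identifies the exact integrability condition for tail moments.

**Corollary 2.** *Fix $\alpha\in(0,1)$, $b>0$ and a nondecreasing function $v:(0,\infty)\to[1,\infty)$. Consider all laws with a conditional density and $\mathbb E\,v(Y)<\infty$. In this model, $\mathrm{RCTM}_b(\alpha|\cdot)$ is universally estimable if and only if $\liminf_{y\to\infty}v(y)/y^b>0$.*

Sufficiency is essentially contained in [18, 7]. The necessity shows that their moment assumption cannot be weakened by changing the estimator.

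Now let $\beta_n\to0$ be any sequence of levels. Call an estimator $\hat R_n>0$ of a positive risk measure $R(\beta_n|\cdot)$ *log-consistent* if
$$\frac{\log\big(\hat R_n(X)/R(\beta_n|X)\big)}{\log(1/\beta_n)}\to0\quad\text{in probability.}$$
This is much weaker than convergence of the ratio to one.

**Corollary 3.** *Let $X$ be uniform, $b>0$ and $\beta_n\to0$.*

*(i) No estimator of $\mathrm{RCTM}_b(\beta_n|\cdot)$ is log-consistent under all laws satisfying (A.1), (A.2) and $b\gamma(\cdot)<1$.*

*(ii) If (A.3) is added, then $\beta_n^{-b\hat\gamma_n}$ is log-consistent for $\mathrm{RCTM}_b(\beta_n|\cdot)$, provided that $h_n\to0$, $\alpha_n\to0$ and $nh_n^p\alpha_n\to\infty$.*

*(iii) Neither $\mathrm{RCTV}(\beta_n|\cdot)$ nor $\mathrm{RCTS}(\beta_n|\cdot)$ has an estimator which is log-consistent under all additive laws.*

### 4.2 Frontier estimation

Frontier models are often specified through lower bounds on the mass near the frontier, see for instance [13]. To cover such specifications, let $\mathcal Z$ be a nonempty class of absolutely continuous laws on $[0,1]$ with left endpoint $0$. Assume that $\mathcal Z$ contains every absolutely continuous law on $[0,1]$ which is stochastically smaller than one of its members. Let $\mathcal F_{\mathcal Z}$ be the set of densities of $y-Z$, where $y\ge1$ and the law of $Z$ is in $\mathcal Z$.

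**Corollary 4.** *Let $V\equiv1$.*

*(i) If $\mathcal F_{\mathcal Z}$ is Borel, the frontier is universally estimable on $\mathcal F_{\mathcal Z}$ if and only if $\inf_{\mathcal Z}\mathbb P(Z\le u)>0$ for every $u>0$.*

*(ii) Let $\mathcal F$ be a convex Borel class on which the endpoint is not constant. Then no frontier estimator is consistent under all laws of the model with uniform design which satisfy (A.2).*

For example, take the model defined by $\mathbb P(Z\le u)\ge cu^\theta$ on $[0,1]$. If $c$ and $\theta$ are known, every measurable frontier can be estimated. If $c>0$ is unknown, this is impossible, even when $\theta$ is known. Note that (ii) assumes continuity of the conditional density, which does not imply continuity of the frontier.

## 5 Appendix: Proofs

### 5.1 Preliminary results

Integrals of densities are Bochner integrals in the separable space $L^1(\lambda)$. A Borel map is *simple* if it takes finitely many values.

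**Lemma 1.** *(i) The set $H(C,\eta)$ is convex, contains $C$, and is nondecreasing in both arguments. It is unchanged when $C$ is replaced by its closure in $\mathcal F$.*

*(ii) Let $C$ be Borel and let $\Pi$ be a probability on $\mathcal F$ with $\int_{\mathcal F\setminus C}V\,d\Pi<\eta$. Then $\int f\,\Pi(df)\in H(C,\eta)$.*

**Proof.** The first claims in (i) follow from the definition. For the last one, approximate each component lying in the closure of $C$ by an element of $C$. For (ii), draw $f_1,f_2,\dots$ independently from $\Pi$. By the strong laws of large numbers in $\mathbb R$ and in $L^1$, almost surely $m^{-1}\sum_{i\le m}f_i$ eventually belongs to $M(C,\eta)$ and converges to $\int f\,\Pi(df)$. ∎

Fix the design $\mu$, and write $\mathbb P_f$ for the probability associated with the conditional density $f$. An *$n$-event* is an event determined by $X$ and the first $n$ observations. For such an event,
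$$|\mathbb P_f(E)-\mathbb P_g(E)|\le n\int\|f_x-g_x\|\,\mu(dx).\tag{2}$$
The next lemma imitates a mixture by rapid variation in $x$.

**Lemma 2.** *Let $G:\mathbb R^p\times[0,1]\to\mathcal D$ be Borel and put $g_x=\int_0^1G(x,w)\,dw$. Let $c\ge0$ be a bounded Borel function on $\mathbb R^p\times[0,1]$, $E$ an $n$-event and $\delta>0$. For every finite Borel partition whose cells have sufficiently small $\mu$-mass, there is a function $w(\cdot)$ with values in $[0,1]$, constant on the cells, such that $f_x=G(x,w(x))$ satisfies*
$$\mathbb P_f(E)\ge\mathbb P_g(E)-\delta,\qquad\int c(x,w(x))\,\mu(dx)\le\iint c(x,w)\,dw\,\mu(dx)+\delta .$$

**Proof.** Suppose that all cells have mass at most $\tau$. Choose the values of $w$ on the cells independently and uniformly. The points $X_1,\dots,X_n$ lie in distinct cells with probability at least $1-n^2\tau$. Given such covariates, and after averaging over $w$, the $Y_i$ are independent with densities $g_{X_i}$. Hence the average of $\mathbb P_f(E)$ over $w$ is at least $\mathbb P_g(E)-n^2\tau$.

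The variable $\int c(x,w(x))\mu(dx)$ is a sum of independent terms and has variance at most $\|c\|_\infty^2\tau$. The second inequality therefore fails with probability at most $\|c\|_\infty^2\tau/\delta^2$. A suitable $w$ exists as soon as $n^2\tau+\|c\|_\infty^2\tau/\delta^2<\min(\delta,1)$. ∎

Such partitions exist whenever $\mu$ is atomless.

**Lemma 3.** *Assume (A.1)–(A.3). Fix $t\in(0,1)$ and $x$ in the support of $\mu$.*

*(i) $\mathrm{RVaR}(t\alpha|x')/\mathrm{RVaR}(\alpha|x')\to t^{-\gamma_+(x)}$ as $(\alpha,x')\to(0,x)$.*

*(ii) Let $Q_h(\alpha)$ be the upper $\alpha$-quantile of $Y$ given $X\in B(x,h)$. Then $Q_h(t\alpha)/Q_h(\alpha)\to t^{-\gamma_+(x)}$ as $(\alpha,h)\to(0,0)$.*

**Proof.** Write $\gamma=\gamma(x)$. Both ratios are at least one, so lower bounds are needed only when $\gamma>0$.

(i) Put $D(\alpha)=\mathrm{RVaR}(t\alpha|x')-\mathrm{RVaR}(\alpha|x')>0$. By (A.3), $D(\alpha/t)/D(\alpha)\to t^{\gamma(x')}$ uniformly in $x'$. Given $\varepsilon>0$, there is thus $\alpha_0$ such that this ratio lies in $[t^{\gamma+\varepsilon},t^{\gamma-\varepsilon}]$ for $\alpha\le\alpha_0$ and $x'$ near $x$. Let $m$ be the largest integer with $\alpha/t^m\le\alpha_0$. Then
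$$\mathrm{RVaR}(\alpha|x')=\mathrm{RVaR}(\alpha/t^m|x')+\sum_{k=1}^mD(\alpha/t^k).$$
The right-hand side is at least $D(\alpha)\sum_{k=1}^mt^{k(\gamma_++\varepsilon)}$, and $m\to\infty$. Hence the upper limit of the ratio in (i) is at most $t^{-\gamma_+-\varepsilon}$.

If $\gamma>\varepsilon$, the same identity gives
$$\mathrm{RVaR}(\alpha|x')\le\mathrm{RVaR}(t\alpha_0|x')+\frac{D(\alpha)}{t^{-\gamma+\varepsilon}-1}.$$
By (A.2), the first term on the right stays bounded. The left-hand side tends to infinity, by (A.2) and because $y^*(x)=\infty$. The lower limit is therefore at least $t^{-\gamma+\varepsilon}$.

(ii) Let $\bar F_h$ be the survival function of $Y$ given $X\in B(x,h)$, and let $y=Q_h(\alpha)$, so that $\bar F_h(y)=\alpha$. By (A.2), $\alpha'=\bar F(y|x')$ tends to $0$ uniformly in $x'\in B(x,h)$.

Let $c>t^{-\gamma_+}$. By (i), eventually $\mathrm{RVaR}(t\alpha'|x')\le c\,\mathrm{RVaR}(\alpha'|x')\le cy$ whenever $\alpha'>0$. Thus $\bar F(cy|x')\le t\alpha'$, which also holds if $\alpha'=0$. Averaging over $x'$ gives $Q_h(t\alpha)\le cy$.

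Now let $\gamma>0$ and $0<c<t^{-\gamma}$. Choose $t<t_1<t_2<1$ with $c<(t_1/t_2)^{-\gamma}$. Eventually,
$$cy<c\,\mathrm{RVaR}(t_2\alpha'|x')<\mathrm{RVaR}(t_1\alpha'|x')$$
whenever $\alpha'>0$. Thus $\bar F(cy|x')\ge t_1\alpha'$ in all cases. Averaging gives $\bar F_h(cy)>t\alpha$, that is, $Q_h(t\alpha)>cy$. ∎

### 5.2 Proofs of main results

**Proof of Theorem 1.** Statement (ii) implies (iii) by dominated convergence. It remains to show that (i) implies (ii), and that the failure of (i) implies (1).

*Step 1: the estimator.* Assume (i). For each $m\ge1$, cover $\mathcal F$ by nonempty $2^{-m}$-robust sets $C_{m,k}$, $k\ge1$, with constants $\eta_{m,k}$. By Lemma 1(i), they may be taken closed in $\mathcal F$. Put $H_{m,k}=H(C_{m,k},\eta_{m,k})$ and choose $t_{m,k}\in T(C_{m,k})$. By the Hahn–Banach theorem and separability, there are Borel functions $|\psi_{m,k,l}|\le1$ and constants $s_{m,k,l}$ such that
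$$H_{m,k}=\bigcap_{l\ge1}\Big\{f\in L^1:\int\psi_{m,k,l}f\,d\lambda\le s_{m,k,l}\Big\}.$$

Let $A_j(x)$ be the half-open dyadic cube of side $2^{-j}$ containing $x$, and let $j_n=\lfloor\log_2n/(2p+2)\rfloor$. Say that $(m,k)$ is *accepted* at $x$ if, for all $l\le n$, the average of $\psi_{m,k,l}(Y_i)$ over the $X_i\in A_{j_n}(x)$ is at most $s_{m,k,l}+n^{-1/8}$. Empty averages are zero.

Set $\hat T_{m,n}(x)=t_{m,k}$, where $k$ is the smallest index for which $(m,k)$ is accepted, or $k=1$ if there is none. Finally, set $\hat T_n(x)=\hat T_{\hat m,n}(x)$, where $\hat m$ is the largest $m\le n$ such that
$$d(\hat T_{i,n}(x),\hat T_{i+1,n}(x))\le2^{1-i}\quad\text{for all }i<m .$$

*Step 2: consistency.* Put $\bar f_{j,x}=\mathbb E(f_X\,|\,X\in A_j(x))$. For $\mu$-almost every $x$, the following hold as $j\to\infty$:

(a) $\mu(A_j(x))\ge2^{-j(p+1)}$ eventually;

(b) $\|\bar f_{j,x}-f_x\|\to0$;

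(c) for every $(m,k)$ with $f_x\in C_{m,k}$, eventually $\bar f_{j,x}\in H_{m,k}$.

Indeed, within a unit dyadic cube, the cells violating (a) have total mass at most $2^{-j}$, and the Borel–Cantelli lemma applies. For (b), apply the martingale convergence theorem to $\|f_X-e\|$, with $e$ in a countable dense subset of $\mathcal D$. For (c), apply it to the integrable variable $V(f_X)\mathbb I\{f_X\notin C_{m,k}\}$ and use Lemma 1(ii).

Fix such an $x$. By (a), eventually $\mu(A_{j_n}(x))\ge n^{-1/2}$. The cell then contains at least $\sqrt n/2$ observations, except with probability at most $e^{-\sqrt n/8}$. Given such a count, Hoeffding's inequality shows that each average is within $n^{-1/8}$ of $\int\psi_{m,k,l}\bar f_{j_n,x}\,d\lambda$, except with probability at most $2e^{-n^{1/4}/4}$. Take a union bound over $l\le n$ and apply the Borel–Cantelli lemma. Almost surely, for each fixed $(m,k)$:

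- if $f_x\in C_{m,k}$, then $(m,k)$ is eventually accepted, by (c);
- if $f_x\notin H_{m,k}$, then $(m,k)$ is eventually rejected, by (b).

Given $m$, choose $k_0$ with $f_x\in C_{m,k_0}$. Eventually the selected index $k$ is at most $k_0$ and satisfies $f_x\in H_{m,k}$. Hence $d(\hat T_{m,n}(x),T(f_x))\le2^{-m}$ eventually. This holds for every $m$, so $\hat m\to\infty$. For each $m$, we then have eventually
$$d(\hat T_n(x),T(f_x))\le2^{-m}+\sum_{i\ge m}2^{1-i}=5\cdot2^{-m}.$$
This proves (ii).

*Step 3: a set on which robustness fails everywhere.* Suppose that (i) fails. Choose $\varepsilon>0$ such that $\mathcal F$ is not a countable union of $8\varepsilon$-robust sets, and call such unions *negligible*. Subsets and countable unions of negligible sets are negligible. Since $\mathbb S$ is separable, there are $t\in\mathbb S$ and $L<\infty$ such that
$$K=\{f\in\mathcal F:d(T(f),t)\le\varepsilon,\ V(f)\le L\}$$
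is not negligible.

A nonempty Borel subset of a Polish space is a continuous image of a Polish space [15, Theorem 13.7]. Write $K=\pi(S)$ accordingly. Adding $\|\pi(z)-\pi(z')\|$ to a complete metric on $S$, we may assume that $S$ is complete and $\pi$ is $1$-Lipschitz.

Let $U$ be the union of all open subsets of $S$ with negligible image. It is a countable union of such sets, so $\pi(U)$ is negligible. Thus $S^*=S\setminus U$ is closed and nonempty. For $z\in S^*$ and $r\in(0,1)$, let $C(z,r)$ be the image under $\pi$ of the open ball of $S^*$ with centre $z$ and radius $r$. This set is not negligible, since otherwise the corresponding ball of $S$ would lie in $U$. In particular, it is not $8\varepsilon$-robust, so there is
$$g(z,r)\in\mathcal F\cap H(C(z,r),r^2)\quad\text{with}\quad d(T(g(z,r)),t)>4\varepsilon .\tag{3}$$

*Step 4: an inductive construction.* Fix an atomless $\mu$ and an estimator. Suppose that the left-hand side of (1) is smaller than $1/2-4\delta$ for some $\delta>0$.

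We construct decreasing Borel sets $D_j$, simple maps $z_j:D_j\to S^*$ and simple $\mathcal F$-valued conditional densities $f^j$, with $f^j=\pi\circ z_j$ on $D_j$. Start with $D_1=\mathbb R^p$, a constant $z_1$, $r_1=\delta/8$ and $n_0=0$.

At stage $j$, let $g^j_x=g(z_j(x),r_j)$ on $D_j$, and $g^j_x=f^j_x$ elsewhere. Being simple, $g^j$ defines a law of the model. There is therefore $n_j>n_{j-1}$ such that the $n_j$-event
$$E_j=\{d(\hat T_{n_j}(X),T(g^j_X))\le\varepsilon\}$$
satisfies $\mathbb P_{g^j}(E_j)\ge1/2+4\delta$.

On $D_j$, replace each value $g(z,r_j)$ by an element of $M(C(z,r_j),r_j^2)$ at distance at most $\delta/n_j$. By (2), this lowers the probability of $E_j$ by at most $\delta$. Write the resulting conditional density as $\int_0^1G(x,w)\,dw$, where $G$ is simple, $G(x,\cdot)$ runs through the components of the mixture for $x\in D_j$, and $G(x,w)=f^j_x$ elsewhere. Set
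$$c(x,w)=V(G(x,w))\,\mathbb I\{x\in D_j,\ G(x,w)\notin C(z_j(x),r_j)\},$$
so that $\int_0^1c(x,w)\,dw\le r_j$. Lemma 2, with tolerance $r_j$, gives a simple $f^{j+1}_x=G(x,w(x))$ such that
$$\mathbb P_{f^{j+1}}(E_j)\ge1/2+2\delta\tag{4}$$
and $\int c(x,w(x))\,\mu(dx)\le2r_j$.

Let $D_{j+1}=\{x\in D_j:c(x,w(x))=0\}$. On this set, $f^{j+1}=\pi\circ z_{j+1}$ for a simple map $z_{j+1}$ at distance less than $r_j$ from $z_j$. Outside $D_j$ we have $f^{j+1}=f^j$. Moreover,
$$\mu(D_j\setminus D_{j+1})\le\int_{D_j\setminus D_{j+1}}V(f^{j+1}_x)\,\mu(dx)\le2r_j,\qquad\int\|f^{j+1}_x-f^j_x\|\,\mu(dx)\le5r_j .$$
The stage ends with the choice $r_{j+1}=\min(r_j/2,\delta/(10n_j))$.

*Step 5: the limit.* On $D_\infty=\bigcap_jD_j$, the sequence $z_j(x)$ is Cauchy, so $f^j_x$ converges to some $f_x\in K$. Elsewhere $f^j_x$ is eventually equal to some $f_x\in\mathcal F$. Since $\int V(f_x)\mu(dx)\le L+2\sum_jr_j<\infty$, the limit $f$ defines a law of the model. Also,
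$$\mu(D_\infty)\ge1-\delta,\qquad\int\|f_x-f^{j+1}_x\|\,\mu(dx)\le10r_{j+1}\le\delta/n_j .\tag{5}$$
By (2), (4) and (5), $\mathbb P_f(E_j\cap\{X\in D_\infty\})\ge1/2$ for every $j$. On this event, (3) and the definition of $K$ give $d(\hat T_{n_j}(X),T(f_X))>2\varepsilon$. This contradicts the choice of $\delta$ and proves (1). ∎

**Proof of Proposition 1.** If $C$ lies in the ball with centre $f$ and radius $r$, then $H(C,r)$ lies in the closed ball of radius $3r$. Together with separability and Theorem 1, this gives (i). For (ii), Theorem 1 shows that $f$ belongs to an $\varepsilon$-robust set for every $\varepsilon$, and $H$ is nondecreasing in both arguments. ∎

**Proof of Examples 1 and 2.** For $\gamma>0$, $g_{\sigma,\gamma}$ is a mixture of exponential densities, whose rate has the gamma law with mean $1/\sigma$ and variance $\gamma/\sigma^2$. The survival function of an exponential mixture is the Laplace transform of the mixing law. Hence $L^1$ convergence of exponential mixtures to an exponential mixture implies weak convergence of the mixing laws.

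In both examples, an element of $M(\{g_{\sigma,0}\},1/2)$ has a mixing law with mass at least $1/2$ at $1/\sigma$. This property passes to weak limits, so $\mathcal F\cap H(\{g_{\sigma,0}\},1/2)=\{g_{\sigma,0}\}$. Besides, the exponential densities form a closed subset of $\mathcal D$, so $T$ is continuous wherever $\gamma>0$. Thus the condition of Proposition 1(ii) holds in both examples. In Example 1 there is only one exponential density, so $T$ is countably robust.

In Example 2, consider a countable cover of $\mathcal F$ by relatively closed sets. By Baire's theorem, one of them, $C$, contains $g_{\sigma,0}$ for all $\sigma$ in an open interval. Fix $\sigma$ in this interval and $\eta>0$. As $\gamma\downarrow0$, the mixing law of $g_{\sigma,\gamma}$ concentrates at $1/\sigma$. By Lemma 1(ii), $g_{\sigma,\gamma}\in H(C,\eta)$ for small $\gamma>0$. Hence $C$ is not $1/2$-robust, and $T$ is not countably robust. ∎

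**Proof of Theorem 2.** Keep Step 3 above. By convexity, an element of $M(C(z,r),r^2)$ can be written $(1-r^2)e+r^2h$, where $e$ is a finite mixture of elements of $C(z,r)$ and $h\in\mathcal F$. It equals
$$(1-r)e+rh',\qquad h'=(1-r)e+rh\in\mathcal F .\tag{6}$$
In this new mixture, the weight outside $C(z,r)$ is at most $r$. All its components, and $g(z,r)$ itself, are within $3r$ of $\pi(z)$.

To *insert* $e\in\mathcal F$ into a continuous $\mathcal F$-valued map $f$ on an open cube means replacing $f$ by $(1-\chi)f+\chi e$. Here $\chi$ is continuous, takes values in $[0,1]$, has compact support in the cube, and equals $1$ on a smaller open cube, called the inner cube. The new map is continuous and $\mathcal F$-valued. The volume left outside the inner cube can be made arbitrarily small.

We carry out Step 4 with $f^j$ continuous instead of simple. The set $D_j$ is now a finite union of disjoint open cubes, on each of which $z_j$ is constant. Start with $D_1=(0,1)^p$ and keep the rule defining $r_j$. Stage $j$ consists of three operations.

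1. Insert $g(z_j,r_j)$ into $f^j$ on each cube of $D_j$, so that the union $D_j'$ of the inner cubes satisfies $\mu(D_j\setminus D_j')\le r_j$. Call the result $g^j$. It is continuous, so $n_j$ and $E_j$ can be chosen as before.

2. On $D_j'$, approximate $g^j$ within $\delta/n_j$ by mixtures (6). Let $G$ run through their components on $D'_j$, and let $G(x,w)=g^j_x$ elsewhere. Apply Lemma 2 with tolerance $r_j$, with $c$ defined as before but with $D'_j$ in place of $D_j$, and with a partition cutting $D'_j$ into small open cubes up to a null set. This assigns one component to each small cube.

3. Insert these components into $g^j$ on the small cubes, leaving total volume at most $r_j/n_j$ outside the inner cubes. Call the result $f^{j+1}$. Let $D_{j+1}$ be the union of those inner cubes whose component lies in $C(z_j,r_j)$, and choose $z_{j+1}$ as before.

By (2) and Lemma 2, the probability of $E_j$ has fallen by at most $\delta+r_j+2r_j\le2\delta$, so (4) holds. We also have $f^{j+1}=f^j$ outside $D_j$, and
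$$\mu(D_j\setminus D_{j+1})\le4r_j,\qquad\sup_x\|f^{j+1}_x-f^j_x\|\le3r_j .$$
Hence the limit $f$ is continuous and (5) holds. Step 5 gives the contradiction. ∎

**Proof of Corollary 1.** Let $\mathcal F=\{(1-u)g_{1,\gamma_1}+ug_{1,\gamma_2}:0\le u\le1\}$, a compact convex set. For $u>0$, the survival function of the mixture is equivalent, at its right endpoint, to $u$ times that of $g_{1,\gamma_2}$. The mixture therefore satisfies (A.1) with index $\gamma_2$. The index is $\gamma_1$ for $u=0$. Thus the condition of Proposition 1(ii) fails at $g_{1,\gamma_1}$, and Theorem 2 applies. ∎

**Proof of Theorem 3.** (i) Let $N$ be the number of covariates in $B(x,h_n)$. Then $N\alpha_n\to\infty$ in probability. Given $N$, the number of associated responses exceeding $Q_{h_n}(\beta)$ is binomial with parameters $N$ and $\beta$. Fix a small $\varepsilon>0$. By Chebyshev's inequality, with probability tending to one,
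$$Q_{h_n}((1+\varepsilon)\beta)\le\widehat{\mathrm{RVaR}}_n(\beta|x)\le Q_{h_n}((1-\varepsilon)\beta),\qquad\beta\in\{\alpha_n/2,\alpha_n\}.$$
Apply Lemma 3(ii) and let $\varepsilon\to0$.

(ii) Put $\theta_i=-1/\gamma_i$ and $\kappa=\theta_2-\theta_1>0$. Let $\xi$ and $W$ be independent of each other and of $X$, with densities $\theta_1z^{\theta_1-1}$ and $\kappa z^{\kappa-1}$ on $(0,1)$. For $0<r\le1/2$, the beta integral shows that $\xi+rW$ has a density proportional to $z^{\theta_2-1}$ on $(0,r)$. Let $e_u$ be the density of $3-u-\xi$. The map $u\mapsto e_u$ is uniformly continuous from $[0,1]$ to $L^1$.

Set $u_0=0$, $n_0=0$ and $r_1=1/4$. Suppose that $r_j$ and a continuous function $u_{j-1}$ with values in $[0,1/2]$ are given. The law defined by
$$Y=3-u_{j-1}(X)-(\xi+r_jW)$$
is additive with index $\gamma_2$. Choose $n_j>n_{j-1}$ such that $E_j=\{|\hat T_{n_j}(X)-t|\le1/j\}$ has probability at least $1-1/j$ under this law.

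Apply Lemma 2 with $G(x,w)=e_{u_{j-1}(x)+r_jw^{1/\kappa}}$, $c=0$ and tolerance $1/j$. By Lusin's theorem, the resulting function $w(\cdot)^{1/\kappa}$ agrees with a continuous $w_j:[0,1]^p\to[0,1]$ outside a set of measure at most $1/(2jn_j)$. Put $u_j=u_{j-1}+r_jw_j$. By (2), $E_j$ has probability at least $1-3/j$ under $x\mapsto e_{u_j(x)}$. Choose $0<r_{j+1}\le r_j/2$ such that $\|e_u-e_{u'}\|\le1/(jn_j)$ whenever $|u-u'|\le2r_{j+1}$.

Since $\sum_jr_j\le1/2$, the $u_j$ stay in $[0,1/2]$ and converge uniformly to a continuous $u$ with $|u-u_j|\le2r_{j+1}$. The law defined by $Y=3-u(X)-\xi$ is additive with index $\gamma_1$. By (2), it gives $E_j$ probability at least $1-4/j$.

(iii) If $\varphi$ is continuous and constant on $(-\infty,0]$, then $\varphi(\gamma)=\varphi(\gamma_+)$. By (i), $\varphi(\hat\gamma_n)$ is consistent for $h_n=n^{-1/(3p)}$ and $\alpha_n=n^{-1/3}$.

Conversely, let $\hat T_n$ be consistent. By (ii), $\varphi$ is constant on $(-\infty,0)$, so it remains to prove continuity. Let $\gamma_j\to\gamma$. For a locally bounded step function $k$ with a finite limit at infinity, take $Y$ independent of $X$ with
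$$\mathrm{RVaR}(e^{-s}|x)=\int_0^s\exp\Big(\int_0^uk(v)\,dv\Big)du .$$
This law satisfies (A.1)–(A.3) with index $k(\infty)$.

Starting from $s_0=0$ and $n_0=0$, let $P_j$ correspond to $k=\gamma_i$ on $[s_{i-1},s_i)$ for $i<j$, and $k=\gamma_j$ on $[s_{j-1},\infty)$. Choose $n_j>n_{j-1}$ with
$$P_j\big(|\hat T_{n_j}(X)-\varphi(\gamma_j)|>1/j\big)\le1/j,$$
and then $s_j>s_{j-1}+1$ with $n_je^{-s_j}\le1/j$. Let $P$ correspond to $k=\gamma_j$ on $[s_{j-1},s_j)$ for all $j$. Its index is $\gamma$, and its quantiles agree with those of $P_j$ at all levels above $e^{-s_j}$. The two samples of size $n_j$ can thus be coupled to coincide with probability at least $1-1/j$. Hence $\hat T_{n_j}(X)-\varphi(\gamma_j)\to0$ in probability under $P$. Consistency under $P$ gives $\varphi(\gamma_j)\to\varphi(\gamma)$. ∎

**Proof of Corollary 2.** Take $V(f)=\int vf$ and $\mathcal F=\{V<\infty\}$. With $\bar F$ the survival function of $f$, the target is
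$$T(f)=\frac1\alpha\int_0^\infty by^{b-1}\min(\bar F(y),\alpha)\,dy .$$
Both $V$ and $T$ are lower semicontinuous, hence Borel. Put $\|f\|_b=\int y^b|f(y)|dy$. Then $|T(f)-T(g)|\le\|f-g\|_b/\alpha$ whenever $\|f\|_b$ and $\|g\|_b$ are finite.

If the lower limit is positive, then $y^b\le cv(y)$ for some constant $c$. Given $\delta>0$, separability yields a countable cover of $\mathcal F$ by sets $C$ of $\|\cdot\|_b$-diameter at most $\delta$. Fix $f\in C$. Every $g\in M(C,\eta)$ satisfies
$$\|g-f\|_b\le\delta+\eta(c+\|f\|_b).$$
By Fatou's lemma, this extends to $H(C,\eta)$. Choosing $\eta$ small shows that $T$ is countably robust.

Otherwise, choose $y_k\to\infty$ with $v(y_k)/y_k^b\to0$. Let $f$ and $h_k$ be the uniform densities on $(0,1)$ and $(y_k/2,y_k)$. For $0<\eta\le\alpha$, put $w_k=\eta/v(y_k)$ and $g_k=(1-w_k)f+w_kh_k$. Then $g_k\in\mathcal F\cap M(\{f\},\eta)$ and
$$T(g_k)\ge w_k(y_k/2)^b/\alpha\to\infty,$$
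while $T(f)\le1$. The condition of Proposition 1(ii) fails. ∎

**Proof of Corollary 3.** Under (A.1), $\mathrm{RVaR}(\cdot|x)$ is regularly varying at $0$ with index $-\gamma_+(x)$, see [12, Lemma 1.2.9]. If $b\gamma(x)<1$, Karamata's theorem gives $\mathrm{RCTM}_b/\mathrm{RVaR}^b\to1/(1-b\gamma_+(x))$, as in [9, Proposition 1]. Hence
$$\log\mathrm{RCTM}_b(\beta_n|x)/\log(1/\beta_n)\to b\gamma_+(x).$$
Part (i) follows from Corollary 1 with $0<\gamma_1<\gamma_2<1/b$, and part (ii) from Theorem 3(i).

Under an additive law with index $\gamma$, $\mathrm{RCTV}(\beta|x)=c\beta^{-2\gamma}$ for some $c>0$ and all small $\beta$, while $1\le\mathrm{RCTM}_3\le27$. After division by $\log(1/\beta_n)$, the logarithms of RCTV and RCTS thus converge to $2\gamma$ and $-3\gamma$. A log-consistent estimator of either would give a consistent estimator of $\gamma$ under all additive laws, contrary to Theorem 3(ii). ∎

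**Proof of Corollary 4.** The endpoint is lower semicontinuous on $\mathcal D$, hence Borel.

(i) If the endpoints of $f,g\in\mathcal F_{\mathcal Z}$ differ by at least $u$, then $\|f-g\|\ge\inf_{\mathcal Z}\mathbb P(Z\le u)$. If these infima are all positive, the endpoint is continuous and Proposition 1(i) applies.

Otherwise, there are $u\in(0,1)$ and variables $Z_k$ with laws in $\mathcal Z$ such that $0<p_k=\mathbb P(Z_k\le u)\to0$. Let $Z_0$ be independent of the $Z_k$ and distributed as $uZ_1/2$, and let $f\in\mathcal F_{\mathcal Z}$ be the density of $1-Z_0$. Put $Z_k'=Z_k$ if $Z_k\le u$, and $Z'_k=u/2+Z_0$ otherwise. Since $Z'_k\le Z_k$, the density $g_k$ of $1+u/2-Z_k'$ belongs to $\mathcal F_{\mathcal Z}$.

Moreover, $g_k=(1-p_k)f+p_kh_k$, where $h_k\in\mathcal F_{\mathcal Z}$ is the density of $1+u/2-Z_k$ given $Z_k\le u$. The endpoints of $f$ and $g_k$ are $1$ and $1+u/2$. The condition of Proposition 1(ii) therefore fails at $f$.

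(ii) Choose $f,h\in\mathcal F$ such that $h$ has the larger endpoint. For every $\eta\in(0,1]$, the density $(1-\eta)f+\eta h\in\mathcal F$ has the endpoint of $h$. The condition of Proposition 1(ii) fails at $f$, and Theorem 2 applies. ∎
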